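\documentclass[a4paper,oneside,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tP}{\widetilde{\prob}}
\newcommand{\tV}{\widetilde{\Var}}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Expectile Regression Asymptotics:\\ the Critical Leverage under Power Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many regressors expectile regression can carry when the errors have power tails. Let $h$ be the maximal leverage of a fixed design with $n$ observations and $p$ regressors. Suppose that the responses are independent, that their centered $\alpha$-th absolute powers are uniformly integrable for some $\alpha\geq 2$, and that their densities satisfy a uniform local condition, which holds for instance for shifts of a bounded unimodal density. We show that every linear contrast is asymptotically linear and normal about a deterministic center if $h\leq n^{-\gamma}$ with $\gamma>1/\alpha$. No other property of the design is needed. The exponent is sharp at every level $\tau\neq 1/2$. For i.i.d.~errors with such a density, finite variance and tail index $\alpha$, and for any $\gamma<1/\alpha$, we construct designs with $h\leq n^{-\gamma}$ on which a symmetrically distributed contrast is not asymptotically normal under any affine normalization. Thus, over designs with $h=O(p/n)$, the critical growth exponent of $p$ is $1-1/\alpha$, whereas least squares needs only $p=o(n)$.
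\end{abstract}

\section{Introduction}

Expectile regression was proposed by \citet{newey} as a least squares counterpart of quantile regression. It has attracted further interest because expectiles are risk measures that are both coherent and elicitable \citep{bellini,ziegel}.

Let $Y=(Y_1,\ldots,Y_n)'$ be a vector of independent responses, and let $X$ be a deterministic $n\times p$ matrix of rank $p\geq1$ with column space $V$. For a fixed level $\tau\in(0,1)$, the fitted vector is
\begin{equation}\label{eq:fit}
\hat Y=X\hat\beta=\argmin_{z\in V}\ \sum_{i=1}^n \big|\tau-1_{\{Y_i<z_i\}}\big|\,(Y_i-z_i)^2 .
\end{equation}
The diagonal entries $h_i$ of the hat matrix $H=X(X'X)^{-1}X'$ are the leverages, and we put $h=\max_i h_i$. Always $h\geq p/n$. We call a sequence of designs {\sl balanced} if $h=O(p/n)$.

Two special cases are well understood. If $X$ is a column of ones, $\hat\beta$ is the sample expectile. \citet{holzmann} showed that it is asymptotically normal if the variance is finite and there is no atom at the expectile, and they obtained non-normal limits for atoms and for stable tails; see also \citet{kraetschmer} and \citet{zwingmann}. If $\tau=1/2$, then (\ref{eq:fit}) is least squares. For i.i.d.~errors with finite variance, all contrasts are then asymptotically normal as soon as $h\to0$, whatever the size of $p$ \citep{huber}. Both results ask for two moments only, and one might expect the same of expectile regression in general.

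In this paper we show that this is not so, and we find the exponent that governs the trade-off between tails and dimension. Roughly speaking, the leverage has to be small compared with the reciprocal of the {\sl largest error} in the sample. For errors with tail index $\alpha\geq2$, finite variance and a locally regular density, and for $\tau\neq1/2$, the critical leverage is $n^{-1/\alpha}$. For balanced designs the critical dimension is therefore
\[
p=n^{1-1/\alpha}.
\]
Both statements refer to the exponent of $n$ and to the worst design, and normality is meant about a deterministic center that may include a bias.

In Section \ref{sec:normal} we prove asymptotic linearity and normality below the threshold. The responses may be heteroscedastic, and the linear model need not be correct. In Section \ref{sec:center} we bound the bias and give conditions under which the classical limit of \citet{newey} holds. In Section \ref{sec:sharp} we show that normality fails above the threshold, even for a contrast without any bias. Section \ref{sec:ill} treats $t$-distributed errors and describes the designs behind the failure. Proofs are collected in Section \ref{sec:proofs}.

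Regression M-estimators in growing dimension have a long history. For smooth bounded scores, \citet{huber} required $hp^2\to0$, \citet{yohai} required $hp^{3/2}\to0$, and \citet{mammen} obtained an expansion under $hn^{1/3}(\log n)^{2/3}\to0$. \citet{portnoy} treated smooth scores and suitably regular designs with $(p\log n)^{3/2}/n\to0$. For $p$ proportional to $n$, \citet{elkaroui} studied random designs by leave-one-out methods, and \citet{lei} proved normality of coordinates about their means for certain fixed designs. The latter authors assume a smooth strongly convex loss and errors that are smooth Lipschitz functions of Gaussian variables. The expectile score is unbounded and has a kink, so these theorems do not apply to it. The closest result for expectiles that we know is due to \citet{man}. They robustify the loss and prove normality for random sub-exponential designs, errors with three moments and $p=o(\sqrt n)$. Our proof shares the use of one-observation perturbations and of a variance inequality with \citet{lei}. Its entrywise bounds, improved from scale to scale, are in the spirit of local laws for random matrices \citep{erdos}.

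\section{Asymptotic properties of regression expectiles}

Write
\[
\psi(r)=\tau\, r\,1_{\{r\geq0\}}+(1-\tau)\, r\,1_{\{r<0\}},\qquad
\psi'(r)=\tau\,1_{\{r\geq0\}}+(1-\tau)\,1_{\{r<0\}},
\]
and let $\psi$ act on vectors coordinatewise. Then $\hat Y$ is the unique point of $V$ with $H\psi(Y-\hat Y)=0$. A contrast $c'\hat\beta$, standardized so that $c'(X'X)^{-1}c=1$, equals $\ip{v}{\hat Y}$ for the unit vector $v=X(X'X)^{-1}c\in V$. We state all results in this form. The design, the vector $v$ and the laws of the responses may depend on $n$.

Because of the kink of $\psi$, some regularity of the distributions is needed already for $p=1$ \citep[Theorem 7]{holzmann}. We assume that each $Y_i$ has a distribution function $F_i$ and a density $f_i$ such that, for a constant $M$ not depending on $i$ or $n$,
\begin{equation}\tag{R}\label{eq:R}
f_i(y)\leq \frac{M}{\sigma}\int_{y-\sigma}^{y+\sigma}f_i(x)\,dx\qquad\text{for all } y\in\R,\ 0<\sigma\leq1 .
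\end{equation}
In particular $f_i\leq M$. Every bounded unimodal density $f$ satisfies (\ref{eq:R}). Indeed, if $f\geq f_0>0$ on an interval of length $2l$, then each $y$ is an endpoint of an interval of length $l$ on which $f\geq\min(f(y),f_0)$. Moreover, (\ref{eq:R}) is preserved, with the same $M$, by shifts, by mixtures, and by convolution with an arbitrary law.

\subsection{Asymptotic linearization and normality}\label{sec:normal}

\begin{theorem}\label{the:main}
Let $\alpha\geq2$ and $\gamma>1/\alpha$. Assume (\ref{eq:R}), assume that the variables $|Y_i-EY_i|^\alpha$ are uniformly integrable over $i$ and $n$, and let $h\leq n^{-\gamma}$. Put
\begin{gather*}
\mu=E\big[\hat Y\ \big|\ \max_i|Y_i-EY_i|\leq n^{1/\alpha}\big]\in V,\\
\bar D=\diag\big(\tau(1-F_i(\mu_i))+(1-\tau)F_i(\mu_i)\big).
\end{gather*}
For any sequence of unit vectors $v\in V$, let $w=X(X'\bar DX)^{-1}X'v$. Then
\begin{equation}\label{eq:lin}
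\ip{v}{\hat Y-\mu}=\sum_{i=1}^n w_i\big(\psi(Y_i-\mu_i)-E\psi(Y_i-\mu_i)\big)+o_{\prob}(1).
\end{equation}
The variances $s_n^2=\sum_i w_i^2\Var\psi(Y_i-\mu_i)$ are bounded away from $0$ and $\infty$, and
\[
s_n^{-1}\ip{v}{\hat Y-\mu}\ \stackrel{\mathcal L}{\to}\ N(0,1).
\]
\end{theorem}

The conditioning event in the definition of $\mu$ has probability tending to one. The theorem shows in particular that $\ip{v}{\mu}$ differs from any median of $\ip{v}{\hat Y}$ by $o(1)$. Since (\ref{eq:lin}) holds simultaneously for finitely many contrasts and levels, it also gives joint normal approximations.

\subsection{Centering at the population fit}\label{sec:center}

The population fit is the unique $\mu^*\in V$ with $H\,E\psi(Y-\mu^*)=0$. In large dimension it need not be close to $\mu$, but we have the following bound.

\begin{prop}\label{prop:bias}
Under the assumptions of Theorem \ref{the:main}, there is a constant $C$ with
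\[
\|\mu-\mu^*\|\leq C\Big(\sum_{i=1}^n h_i^2\Big)^{1/2}+o(1)\leq C\sqrt{hp}+o(1).
\]
\end{prop}

Now consider the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon_1,\ldots,\varepsilon_n\ \text{i.i.d.~with fixed distribution function } F,\qquad E\psi(\varepsilon_1)=0,
\end{equation}
in which $\mu^*=X\beta$. We call $v$ {\sl antisymmetric} if some permutation of the observations maps $V$ to itself and $v$ to $-v$. The difference of two treatment effects in a complete block design is an example.

\begin{cor}\label{cor:classical}
In the model (\ref{eq:model}), assume (\ref{eq:R}), $E|\varepsilon_1|^\alpha<\infty$ for some $\alpha\geq2$, and $h\leq n^{-\gamma}$ with $\gamma>1/\alpha$. Suppose that either
\begin{itemize}
\item[(a)] $hp\to0$, or
\item[(b)] $h^2p\to0$ and $v$ is antisymmetric.
\end{itemize}
Then, with $\lambda=\tau(1-F(0))+(1-\tau)F(0)$,
\[
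\ip{v}{\hat Y-X\beta}\ \stackrel{\mathcal L}{\to}\ N\big(0,\ \lambda^{-2}E\psi(\varepsilon_1)^2\big).
\]
\end{cor}

\begin{proof}
In both cases Proposition \ref{prop:bias} gives $\max_i|\mu_i-\mu_i^*|\leq\sqrt h\,\|\mu-\mu^*\|\to0$. Hence $\bar D_{ii}\to\lambda$ and $\Var\psi(Y_i-\mu_i)\to E\psi(\varepsilon_1)^2$ uniformly in $i$. It follows that $\|w-v/\lambda\|\to0$ and $s_n^2\to\lambda^{-2}E\psi(\varepsilon_1)^2$. In case (a), $\ip{v}{\mu-X\beta}\to0$ by Proposition \ref{prop:bias}. In case (b), $\mu-X\beta$ is invariant under the permutation, because the errors are exchangeable given the conditioning event. Thus $\ip{v}{\mu-X\beta}=0$.
\end{proof}

For $\alpha=2$ and balanced designs, part (a) extends the normal limit of \citet[Corollary 4]{holzmann}, under (\ref{eq:R}), to $p\leq n^{1-\gamma}$ regressors for any $\gamma>1/2$. No moment beyond the second is needed.

\subsection{Failure of normality beyond the threshold}\label{sec:sharp}

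We say that the errors have {\sl tail index} $\alpha$ if $\prob(|\varepsilon_1|>t)=t^{-\alpha+o(1)}$ as $t\to\infty$.

\begin{theorem}\label{the:sharp}
Let $\tau\neq1/2$. In the model (\ref{eq:model}), assume that the errors satisfy (\ref{eq:R}) and have finite variance and tail index $\alpha\in[2,\infty)$. For every $0<\gamma<1/\alpha$ there are a sequence of balanced designs with $n\to\infty$ and $h\leq n^{-\gamma}$, and antisymmetric unit vectors $v\in V$, such that $T=\ip{v}{\hat Y-X\beta}$ has the following properties.
\begin{itemize}
\item[(i)] $T$ is symmetrically distributed, and $\prob(|T|>n^{\delta})\geq c$ for some constants $c,\delta>0$.
\item[(ii)] No affine normalization of $T$ converges to $N(0,1)$, not even along a subsequence.
\end{itemize}
\end{theorem}

On the same designs, the least squares contrast is asymptotically normal with variance $\Var\varepsilon_1$. Combining the two theorems gives the threshold.

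\begin{cor}\label{cor:threshold}
Let $\tau$ and the errors be as in Theorem \ref{the:sharp}, and let $0<\gamma<1$, $\gamma\neq1/\alpha$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For all designs with $h\leq n^{-\gamma}$, all contrasts are asymptotically normal after some affine normalization.
\item[(ii)] The same holds for all balanced designs with $p=O(n^{1-\gamma})$.
\item[(iii)] $\gamma>1/\alpha$.
\end{itemize}
\end{cor}

\begin{proof}
If $\gamma>1/\alpha$, choose $\alpha'\in[2,\alpha]$ and $\gamma'$ with $E|\varepsilon_1|^{\alpha'}<\infty$ and $1/\alpha'<\gamma'<\gamma$. In (i) and in (ii) we eventually have $h\leq n^{-\gamma'}$, so Theorem \ref{the:main} applies. If $\gamma<1/\alpha$, the designs of Theorem \ref{the:sharp} violate (i) and (ii), since $p\leq nh$.
\end{proof}

\begin{remark*}
For $\tau\neq1/2$, no moment condition of finite order makes $h\to0$ sufficient for normality. On the other hand, if (\ref{eq:R}) holds and all moments are finite, then $h\leq n^{-\gamma}$ suffices for any $\gamma>0$. We do not decide the boundary case $\gamma=1/\alpha$, and we do not identify limit laws above the threshold. Theorem \ref{the:sharp} concerns the worst design, and particular designs may behave better.
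\end{remark*}

\section{Some Illustrations}\label{sec:ill}

\subsection{Errors with a $t$-distribution}

Let $\tau\neq1/2$, and let the errors follow Student's $t_\alpha$-distribution with $\alpha>2$, shifted so that their $\tau$-expectile is zero. The density is bounded and unimodal, and the tail index is $\alpha$. For balanced designs, the critical dimension is $n^{2/3}$ for $t_3$, $n^{3/4}$ for $t_4$ and $n^{9/10}$ for $t_{10}$.

If $2<\alpha\leq3$, every balanced design below the threshold satisfies $h^2p\to0$. By Corollary \ref{cor:classical}(b), antisymmetric contrasts then have the classical normal limit about the true value. By Theorem \ref{the:sharp}, this fails above the threshold for a contrast of the same kind. In this range, $1-1/\alpha$ is thus also the exact exponent for the validity of the classical limit for such contrasts.

\subsection{A hierarchical design}\label{sec:design}

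We describe the designs used for Theorem \ref{the:sharp}. Let $m$ and $b$ be powers of two, put $N=2bm$, and fix a small $\omega>0$. Take orthonormal vectors $\varphi_0,\ldots,\varphi_b\in\R^N$ with entries $\pm N^{-1/2}$ and with $\varphi_0$ constant and positive, for instance normalized columns of a Hadamard matrix. Each of $\varphi_1,\ldots,\varphi_b$ then has equally many entries of either sign. We define {\sl half-blocks} and {\sl blocks} recursively. Each is a design space together with a unit vector in it, its contrast.
\begin{enumerate}
\item A half-block of level $0$ consists of $m$ observations, called {\sl leaves}, with a common intercept. Its contrast is $m^{-1/2}(1,\ldots,1)'$.
\item A block of level $j$ is the direct sum $V_j$ of two half-blocks of level $j$. If $e$ is their contrast, the contrast of the block is $v_j=(e,-e)/\sqrt2$.
\item A half-block of level $j+1$ consists of $b$ blocks of level $j$ and $N$ new observations. Its design space is the set of all vectors
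\begin{equation}\label{eq:space}
\Big(z^1,\ldots,z^b,\ \theta\varphi_0+\omega\sum_{l=1}^b\ip{v_j}{z^l}\,\varphi_l\Big),\qquad z^l\in V_j,\ \theta\in\R,
\end{equation}
and its contrast is $(0,\ldots,0,\varphi_0)$, which reads off $\theta$.
\end{enumerate}
The leverage $h_i$ is the maximum of $z_i^2/\|z\|^2$ over the design space. For a new observation in (\ref{eq:space}) it is at most $(b+1)/N\leq1/m$ by the Cauchy--Schwarz inequality, and the leverages of the old observations do not increase. Hence $h\leq1/m$ at every level. For fixed $j$, a block of level $j$ has of the order of $mb^j$ observations, $mb^j$ leaves and $b^j$ parameters. So these designs are balanced.

Informally, the mechanism is as follows. An outlier of size $t$ at a leaf moves the contrast of its level-$0$ block by about $t/\sqrt m$. This adds a multiple of some $\varphi_l$ to the residuals of the next level. Their mean is not affected. However, the expectile of the two values $\pm x$, $x>0$, is $(2\tau-1)x$, whatever the pattern of signs. The disturbance therefore reaches $\theta$ from {\sl each} of the $b$ blocks with only a constant loss, whereas a linear estimator would damp it by a factor of order $b^{-1/2}$. This works as long as the disturbance exceeds the noise, that is, for $b\ll(t/m)^2$. If $t/m$ is any positive power of $n$, the gain can be repeated until it outweighs the rarity of the outlier.

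\section{Proofs}\label{sec:proofs}

Put $a=\min(\tau,1-\tau)$. For data $y\in\R^n$, let $u(y)$ be the fit, $r(y)=y-u(y)$ the residual vector, and $D(y)=\diag(\psi'(r_i(y)))$. For a diagonal matrix $D$ with entries in $[a,1]$, write $R_D=X(X'DX)^{-1}X'$. Then $H\leq R_D\leq H/a$ in the sense of quadratic forms, and
\begin{equation}\label{eq:resolvent}
R_D-R_{D'}=R_D(D'-D)R_{D'} .
\end{equation}
Subtracting the normal equations for two data vectors gives
\begin{equation}\label{eq:secant}
u(y')-u(y)=R_{D^*}D^*(y'-y),
\end{equation}
where $D^*_{ii}\in[a,1]$ is the difference quotient of $\psi$ between $r_i(y)$ and $r_i(y')$, taken as $\psi'(r_i(y))$ if these coincide. In particular, $u$ is Lipschitz with constant $1/a$. Formula (\ref{eq:secant}) remains true if each observation has its own score function with difference quotients in $[a,1]$.

The main task is to control $D^*$ when one response is changed by a large amount. Many residuals then change sign, and which ones do so depends on the response that was changed. Up to and including Proposition \ref{prop:var}, we fix $\eta>0$, a unit vector $v\in V$, and a number $t\geq1$ with
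\begin{equation}\label{eq:ht}
ht\leq n^{-\eta}.
\end{equation}
Constants $C$ depend only on $\tau$, $M$, $\eta$ and the integer $q$ below, and $n$ is assumed large in terms of these. Note that $1/n\leq h\leq n^{-\eta}$ and $t\leq n$.

\medskip
{\sl An envelope for the weighted hat matrix}\\*[0.1cm]
Let $e_1,\ldots,e_n$ be the standard basis and put $e_0=\sqrt h\,v$, so that $\|He_i\|\leq\sqrt h$ for $0\leq i\leq n$. Define the symmetric matrices
\[
A_{ij}=\ip{e_i}{R_{D(y)}e_j},\qquad K_{ij}=a^2A_{ij}^2/h,\qquad 0\leq i,j\leq n .
\]
In matrix products and in sums over $l$, the summation index runs over $1,\ldots,n$ only. Inequalities between these matrices are meant entrywise. We have $K_{ij}\leq h$ and $\sum_lK_{il}\leq1$, and the same bounds follow for all powers of $K$. With $\rho=n^{-\eta/2}$ and $L=\lceil2/\eta\rceil$, put
\[
G_{ij}=\frac1n+\sum_{k=1}^L\rho^{k-1}(K^k)_{ij},\qquad B_{ij}=a^{-1}\sqrt{h\,G_{ij}} .
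\]
Then $|A|\leq B$, and
\begin{equation}\label{eq:algebra}
G_{ij}\leq Ch,\qquad \sum_lG_{il}\leq C,\qquad \rho\,G^2\leq C\,G .
\end{equation}
To see the last bound, expand $\rho G^2$. A term $\rho^{k+k'-1}K^{k+k'}$ occurs in $G$ if $k+k'\leq L$, and otherwise its entries are at most $\rho^L\leq1/n$. The terms that involve the constant $1/n$ have entries at most $C/n$.

Set $g^{ij}_l=B_{il}B_{lj}/B_{ij}$. By (\ref{eq:algebra}), $\sum_l(g_l^{ij})^2\leq Ch/\rho$ and $\sum_lB_{lk}^2\leq Ch$. Hence, for all $y$ and all $i,j,k$,
\begin{equation}\label{eq:g}
\max_l g^{ij}_l\leq Cn^{-\eta/4},\qquad \sum_l g^{ij}_lB_{lk}\leq Chn^{\eta/4}.
\end{equation}
We measure the weight of the residuals near the kink by
\[
\Gamma_s(y)=\max_{0\leq i,j\leq n,\ 1\leq k\leq n}\ \sum_l g^{ij}_l\,1_{\{|r_l(y)|\leq sB_{lk}\}},\qquad s>0,
\]
and we put $\zeta=n^{-\eta/8}$. The first lemma is deterministic.

\begin{lemma}\label{lem:stable}
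Let $q\geq1$ be an integer and let $\Gamma_s(y)\leq\zeta$. Suppose that $y'$ differs from $y$ in at most $q$ coordinates, and in each of them by at most $s/(2q)$. Then, with $D^*$ as in (\ref{eq:secant}),
\begin{equation}\label{eq:stable}
\big|\ip{e_i}{R_{D^*}e_j}-A_{ij}(y)\big|\leq C\zeta B_{ij}(y),\qquad 0\leq i,j\leq n,
\end{equation}
and $C^{-1}B(y)\leq B(y')\leq CB(y)$.
\end{lemma}

\begin{proof}
Quantities without an argument are evaluated at $y$. Let $\Lambda$ be the set of changed coordinates, and let
\[
\cN=\Lambda\cup\{l:\ |r_l|\leq sB_{lk}\text{ for some }k\in\Lambda\}.
\]
By the assumption and (\ref{eq:g}), $\sum_{l\in\cN}B_{il}B_{lj}\leq2q\zeta B_{ij}$. Let $D'$ be any diagonal matrix with entries in $[a,1]$ that agrees with $D(y)$ outside $\cN$. Put $A'_{ij}=\ip{e_i}{R_{D'}e_j}$ and $\kappa=\max_{i,j}|A'_{ij}|/B_{ij}$. From (\ref{eq:resolvent}),
\[
|A'_{ij}-A_{ij}|\leq\sum_{l\in\cN}|A_{il}||A'_{lj}|\leq2q\zeta\kappa B_{ij}.
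\]
Thus $\kappa\leq1+2q\zeta\kappa$, so that $\kappa\leq2$ and
\begin{equation}\label{eq:anyD}
|A'|\leq2B,\qquad |A'-A|\leq4q\zeta B .
\end{equation}

Next we show that no residual outside $\cN$ changes sign. Consider the auxiliary regression problem in which, for $l\notin\cN$, the score $\psi$ is replaced by the linear function $x\mapsto\psi'(r_l)\,x$. For the data $y$ its solution is still $u(y)$. Let $u'$ be its solution for the data $y'$. The matrix of difference quotients in this problem agrees with $D(y)$ outside $\cN$. So (\ref{eq:secant}) and (\ref{eq:anyD}) give, for $l\notin\cN$,
\[
|u'_l-u_l|\leq\sum_{k\in\Lambda}2B_{lk}\,\frac{s}{2q}\leq s\max_{k\in\Lambda}B_{lk}<|r_l| .
\]
These residuals keep their signs, and therefore $u'$ solves the original normal equations. Hence $u'=u(y')$, and both $D^*$ and $D(y')$ agree with $D(y)$ outside $\cN$. Now (\ref{eq:anyD}) with $D'=D^*$ is (\ref{eq:stable}).

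Applying (\ref{eq:anyD}) with $D'=D(y')$ yields
\[
K(y')\leq4G,\qquad K\leq2K(y')+C\zeta^2G .
\]
By (\ref{eq:algebra}), $\rho^{k-1}G^k\leq CG$ for $k\leq L$. The first inequality thus gives $G(y')\leq CG$. Raise the second inequality to the powers $k\leq L$ and expand. After multiplication by $\rho^{k-1}$, each term that contains a factor $\zeta^2G$ is at most $C\zeta^2G$. Hence $G\leq2^LG(y')+C\zeta^2G$, and so $G\leq CG(y')$.
\end{proof}

The weights $g^{ij}_l$ depend on the same responses as the residuals. The next proof removes this dependence by applying Lemma \ref{lem:stable} at the last scale at which its assumption holds.

\begin{lemma}\label{lem:kink}
If $Y_1,\ldots,Y_n$ are independent and satisfy (\ref{eq:R}), then $\prob(\Gamma_{4t}(Y)>\zeta)\leq Cn^{-2}$.
\end{lemma}

\begin{proof}
Let $q=\lceil10/\eta\rceil$. Fix a set $\Lambda$ of at most $q$ indices, and fix the coordinates of $y$ outside $\Lambda$. By (\ref{eq:secant}), the map $y_\Lambda\mapsto u_\Lambda(y)$ is Lipschitz with constant at most $qh/a\leq1/2$. So $y_\Lambda\mapsto r_\Lambda(y)$ is injective, and its inverse is Lipschitz with constant $2$. For any numbers $x_l>0$ we obtain the volume bound
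\begin{equation}\label{eq:volume}
\mathrm{Leb}\big\{y_\Lambda:\ |r_l(y)|\leq x_l\text{ for all }l\in\Lambda\big\}\leq\prod_{l\in\Lambda}4x_l .
\end{equation}
Since $f_l\leq M$ and $B\leq C$, the case $|\Lambda|=1$ shows that $\prob(\Gamma_s(Y)>0)\leq Cn^{-2}$ for $s\leq n^{-3}$. Starting from $4t$, we reach such a scale after $O(\log n)$ halvings. It therefore suffices to prove
\begin{equation}\label{eq:onescale}
\prob\big(\Gamma_s(Y)\leq\zeta<\Gamma_{2s}(Y)\big)\leq Cn^{-3},\qquad 0<s\leq2t .
\end{equation}

Fix $i,j,k$. Write $g_l=g^{ij}_l$ and $I_l=1_{\{|r_l|\leq2sB_{lk}\}}$, and put
\[
Z=\sum_{l_1,\ldots,l_q\ \mathrm{distinct}}\ g_{l_1}I_{l_1}\cdots g_{l_q}I_{l_q}.
\]
By (\ref{eq:g}), $q\max_lg_l\leq\zeta/2$. Summing over one index at a time, we see that $\sum_lg_lI_l>\zeta$ implies $Z\geq(\zeta/2)^q$.

Consider one term of $Z$, with index set $\Lambda$, and fix the coordinates outside $\Lambda$. Let $\mathcal E$ be the set of all $y_\Lambda$ for which $\Gamma_s(y)\leq\zeta$ and $I_l(y)=1$ for every $l\in\Lambda$. Put $\sigma=\min(1,s/(2q))$. If $y_\Lambda\in\mathcal E$ and $\|y'_\Lambda-y_\Lambda\|_\infty\leq\sigma$, then Lemma \ref{lem:stable} gives
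\[
g_l(y)\leq Cg_l(y'),\qquad |r_l(y)|\leq CsB_{lk}(y'),\qquad l\in\Lambda .
\]
We use (\ref{eq:R}), these two bounds, Fubini's theorem and (\ref{eq:volume}) to obtain
\begin{align*}
\int_{\mathcal E}\prod_{l\in\Lambda}g_l(y)f_l(y_l)\,dy_\Lambda
&\leq\frac{C}{\sigma^q}\int_{\mathcal E}\int_{\|y'_\Lambda-y_\Lambda\|_\infty\leq\sigma}\ \prod_{l\in\Lambda}g_l(y')f_l(y'_l)\,dy'_\Lambda\,dy_\Lambda\\
&\leq\frac{Cs^q}{\sigma^q}\int_{\R^q}\prod_{l\in\Lambda}g_l(y')B_{lk}(y')f_l(y'_l)\,dy'_\Lambda .
\end{align*}
Here $s/\sigma\leq Ct$. Integrate over the other coordinates and sum over the index tuples. By (\ref{eq:g}) and (\ref{eq:ht}),
\[
E\big[Z\,1_{\{\Gamma_s(Y)\leq\zeta\}}\big]\leq Ct^q\,E\Big(\sum_lg_lB_{lk}\Big)^q\leq C\big(thn^{\eta/4}\big)^q\leq Cn^{-3q\eta/4}.
\]
By Markov's inequality and a union bound over $i,j,k$, the probability in (\ref{eq:onescale}) is at most $Cn^{3-5q\eta/8}\leq Cn^{-3}$.
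\end{proof}

\medskip
{\sl Variance bounds for truncated responses}\\*[0.1cm]
Write $\xi_i=Y_i-EY_i$ and $\pi_i=\prob(|\xi_i|>t)$. Let $\tP$, $\tE$ and $\tV$ refer to the conditional law given $\max_i|\xi_i|\leq t$. Under $\tP$ the responses are still independent.

\begin{prop}\label{prop:var}
Let $Y_1,\ldots,Y_n$ be independent, and assume (\ref{eq:R}), (\ref{eq:ht}), $\Var Y_i\leq M$ and $\sum_i\pi_i\leq1/2$. Then
\begin{equation}\label{eq:var}
\tV\ip{v}{\hat Y}\leq C,\qquad \tV\,\hat Y_i\leq Ch_i .
\end{equation}
Moreover, with $\mu=\tE\hat Y$, $\bar D=\diag(E\psi'(Y_i-\mu_i))$ and $w=R_{\bar D}v$,
\begin{equation}\label{eq:remainder}
\tV\Big(\ip{v}{\hat Y}-\sum_iw_i\psi(Y_i-\mu_i)\Big)\leq C\big(n^{-\eta/4}+\max_i\pi_i^2\big).
\end{equation}
\end{prop}

\begin{proof}
We have $\tP\leq2\prob$. So under $\tP$ the densities and the second moments of the $\xi_i$ are at most $2M$, and $\Omega=\{\Gamma_{4t}(Y)\leq\zeta\}$ satisfies $\tP(\Omega^c)\leq Cn^{-2}$ by Lemma \ref{lem:kink}.

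Let $Y^k$ be $Y$ with $Y_k$ replaced by an independent copy $Y_k'$, drawn under $\tP$. Put $\xi_k'=Y_k'-EY_k$ and $\Delta_k\Phi=\Phi(Y^k)-\Phi(Y)$. The Efron--Stein inequality \citep[Theorem 3.1]{boucheron} states that $\tV\Phi\leq\frac12\sum_k\tE(\Delta_k\Phi)^2$. Since $Y_k$ and $Y_k'$ are exchangeable,
\begin{equation}\label{eq:ES}
\tV\Phi\leq\sum_k\tE\big[(\Delta_k\Phi)^2J_k\big],\qquad J_k=1_{\{|\xi_k|\leq|\xi_k'|\}} .
\end{equation}
The increment $z_k=Y_k'-Y_k$ satisfies $|z_k|\leq2t$ and $|z_k|J_k\leq2|\xi_k'|$, and $\xi_k'$ is independent of $Y$.

Let $T(y)=\ip{v}{u(y)}$ and $W=R_{D(Y)}v$. By (\ref{eq:secant}), $\Delta_kT=W_k^*d_kz_k$, where $W_k^*=(R_{D^*}v)_k$ and $d_k=D^*_{kk}$, and $D^*$ belongs to the pair $Y,Y^k$. Lemma \ref{lem:stable} with $q=1$, $s=4t$, $i=0$ and $j=k$ shows that
\[
|W_k^*-W_k|\leq C\zeta\sqrt{G_{0k}(Y)}+C\,1_{\Omega^c}.
\]
The right-hand side is a function of $Y$ alone. Using $\sum_kG_{0k}\leq C$, we get
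\begin{equation}\label{eq:Wstar}
\sum_k\tE\big[(W_k^*-W_k)^2z_k^2J_k\big]\leq C(\zeta^2+n^{-1}).
\end{equation}
In the same way, $\sum_k\tE[W_k^2z_k^2J_k]\leq C\tE\|W\|^2\leq C$. With (\ref{eq:ES}) this proves the first bound in (\ref{eq:var}), for every unit vector $v\in V$. The second follows because $\hat Y_i=\ip{He_i}{\hat Y}$ and $\|He_i\|^2=h_i$.

Next let $T_0(y)=\sum_iw_i\psi(y_i-\mu_i)$. By the definition of $d_k$,
\[
d_kz_k=\psi(r_k(Y^k))-\psi(r_k(Y))+d_k\big(u_k(Y^k)-u_k(Y)\big).
\]
Hence $d_kz_k$ differs from $\psi(Y_k'-\mu_k)-\psi(Y_k-\mu_k)$ by at most
\[
Q_k=2|u_k(Y^k)-\mu_k|+2|u_k(Y)-\mu_k|,
\]
and $\tE Q_k^2\leq Ch$ by (\ref{eq:var}). Therefore
\[
|\Delta_k(T-T_0)|\leq|W_k^*-W_k||z_k|+|W_k-w_k||z_k|+|w_k|Q_k .
\]
From (\ref{eq:ES}), (\ref{eq:Wstar}) and $\|w\|\leq1/a$ we conclude that
\begin{equation}\label{eq:almost}
\tV(T-T_0)\leq C\big(\zeta^2+h+\tE\|W-w\|^2\big).
\end{equation}

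Let $D^0=\diag(\psi'(Y_i-\mu_i))$. By (\ref{eq:resolvent}),
\[
a\|W-w\|\leq\|H(\bar D-D^0)w\|+\|(D^0-D(Y))w\| .
\]
The entries of $D^0$ are independent, and $|\tE D^0_{ii}-\bar D_{ii}|\leq\pi_i$. So
\[
\tE\|H(\bar D-D^0)w\|^2\leq\sum_ih_iw_i^2+\|w\|^2\max_i\pi_i^2 .
\]
Furthermore, the bound on the densities, Chebyshev's inequality and (\ref{eq:var}) give
\[
\tP\big(D^0_{ii}\neq D(Y)_{ii}\big)\leq\tP\big(|Y_i-\mu_i|\leq h^{1/3}\big)+\tP\big(|\hat Y_i-\mu_i|\geq h^{1/3}\big)\leq Ch^{1/3}.
\]
Thus $\tE\|W-w\|^2\leq C(h^{1/3}+\max_i\pi_i^2)$, and (\ref{eq:almost}) yields (\ref{eq:remainder}).
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{the:main}}]
Take $t=n^{1/\alpha}$ and $\eta=\gamma-1/\alpha$, and enlarge $M$ so that $\Var Y_i\leq M$. Uniform integrability gives $\sum_i\pi_i\to0$. Hence $\prob$ and $\tP$ are at total variation distance $o(1)$, and Proposition \ref{prop:var} applies. It yields (\ref{eq:lin}) with $\tE\psi(Y_i-\mu_i)$ in place of $E\psi(Y_i-\mu_i)$.

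Since $\psi$ is Lipschitz with constant at most $1$, for every $x\in\R$ we have
\[
\big|E\psi(Y_i-x)-\tE\psi(Y_i-x)\big|=\Big|E\Big[\big(\psi(Y_i-x)-\tE\psi(Y_i-x)\big)1_{\{|\xi_i|>t\}}\Big]\Big|\leq\delta_i,
\]
where $\delta_i=2E[|\xi_i|1_{\{|\xi_i|>t\}}]$. As $\alpha\geq2$,
\begin{equation}\label{eq:delta}
\Big(\sum_i\delta_i^2\Big)^{1/2}=o\big(\sqrt n\,t^{1-\alpha}\big)=o(1).
\end{equation}
Together with $\|w\|\leq1/a$, this proves (\ref{eq:lin}).

We have $\|w\|\geq\ip{v}{R_{\bar D}v}\geq1$ and $a^2\Var Y_i\leq\Var\psi(Y_i-\mu_i)\leq\Var Y_i$. The bound $f_i\leq M$ implies $\Var Y_i\geq1/(12M^2)$. So $s_n$ is bounded away from $0$ and $\infty$. Finally, the centered scores in (\ref{eq:lin}) are bounded in modulus by $|\xi_i|+E|\xi_i|$, and therefore have uniformly integrable squares. Since $\max_i|w_i|\leq\sqrt h/a\to0$, Lindeberg's condition holds.
\end{proof}

\begin{proof}[{\sl Proof of Proposition \ref{prop:bias}}]
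We keep the notation of the preceding proofs, and put $\tilde\psi_i(x)=\tE\psi(Y_i-x)$. The derivative of $\tilde\psi_i$ is Lipschitz with constant $2M$. By (\ref{eq:secant}), $|u_i(Y^i)-u_i(Y)|\leq h_i|z_i|/a$. Also, $u_i(Y^i)$ is independent of $Y_i$ and has the law of $\hat Y_i$. Hence, by Taylor's formula and (\ref{eq:var}),
\[
\tE\psi(Y_i-\hat Y_i)=\tE\tilde\psi_i(\hat Y_i)+O(h_i)=\tilde\psi_i(\mu_i)+O(h_i)=E\psi(Y_i-\mu_i)+O(h_i+\delta_i).
\]
The vector formed by the left-hand sides is orthogonal to $V$. With (\ref{eq:delta}) it follows that
\[
\|H\,E\psi(Y-\mu)\|\leq C\Big(\sum_ih_i^2\Big)^{1/2}+o(1).
\]
On the other hand, $\mu-\mu^*\in V$, and so
\[
a\|\mu-\mu^*\|^2\leq\ip{E\psi(Y-\mu^*)-E\psi(Y-\mu)}{\mu-\mu^*}\leq\|H\,E\psi(Y-\mu)\|\,\|\mu-\mu^*\| .
\]
The second inequality of the proposition follows from $\sum_ih_i=p$.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{the:sharp}}]
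By equivariance we may take $\beta=0$. We use the blocks of Section \ref{sec:design}. The {\sl value} of a block or half-block is the inner product of its contrast with the fit computed from its own observations alone.

\smallskip
{\sl Step 1: one level.} Consider a half-block of level $j+1$ with data $y^1,\ldots,y^b$ in its sub-blocks and $y^0\in\R^N$ at the new observations. Let $\theta$ be its value, and let $T_1,\ldots,T_b$ be the values of the sub-blocks. We claim that, for $\omega$ small in terms of $\tau$,
\begin{equation}\label{eq:onelevel}
\big|\theta-(2\tau-1)\,\omega|T_1|\big|\leq C\Big(\|y^0\|+\Big(\sum_{l\geq2}T_l^2\Big)^{1/2}+\omega^3|T_1|\Big),
\end{equation}
where $C$ depends only on $\tau$. The same bound then holds with any other sub-block in the role of the first.

Write the fit of the half-block in the form (\ref{eq:space}). Put $\hat T_l=\ip{v_j}{z^l}$, $x=y^0-\omega\sum_l\hat T_l\varphi_l$ and $r^0=x-\theta\varphi_0$. The normal equation for $\theta$ says that $\theta=\mathsf e(x)$, where $\mathsf e(x)$ is $\sqrt N$ times the sample expectile of the entries of $x$. The function $\mathsf e$ is Lipschitz with constant $1/a$ by (\ref{eq:secant}), and $\mathsf e(c\varphi_1)=(2\tau-1)|c|$ for $c\in\R$. In particular $\|r^0\|\leq C\|x\|$. The normal equations for $z^l$ are
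\[
\ip{z}{\psi(y^l-z^l)}+\omega\ip{v_j}{z}\ip{\varphi_l}{\psi(r^0)}=0,\qquad z\in V_j .
\]
The fit $\bar z^l$ of the $l$-th sub-block alone satisfies them without the second term. Subtract, and take $z=z^l-\bar z^l$. This gives
\[
|\hat T_l-T_l|\leq\|z^l-\bar z^l\|\leq a^{-1}\omega\,|\ip{\varphi_l}{\psi(r^0)}| .
\]
For the vectors $\hat{\mathbf T}=(\hat T_l)$ and $\mathbf T=(T_l)$, Bessel's inequality now shows that $\|\hat{\mathbf T}-\mathbf T\|\leq C\omega(\|y^0\|+\omega\|\hat{\mathbf T}\|)$. For small $\omega$ it follows that
\[
\|\hat{\mathbf T}-\mathbf T\|\leq C\omega\big(\|y^0\|+\omega\|\mathbf T\|\big).
\]
Comparing $\mathsf e(x)$ with $\mathsf e(-\omega T_1\varphi_1)$ proves (\ref{eq:onelevel}). We fix $\omega$ so small that, in addition, $C\omega^2\leq|2\tau-1|/2$ in (\ref{eq:onelevel}).

\smallskip
{\sl Step 2: choice of the parameters.} Choose $\chi>0$ with $(1+\chi)\alpha<1/\gamma$ and $\chi(\alpha-2)<1$. Then choose $\nu$, an integer $d$ and $\eta_0>0$ such that
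\[
(1+\chi)(\alpha-2)<\nu<\alpha-1,\qquad \nu/d<2\chi,\qquad (1-\eta_0)\alpha>1+\nu .
\]
Let $m\to\infty$ through the powers of two, let $b$ be the power of two in $[m^{\nu/d},2m^{\nu/d})$, and put
\[
t_0=m^{1-\eta_0},\qquad t_1=m^{1+\chi}.
\]
From now on, constants may depend on these exponents, on $\tau$ and on $F$, but not on $m$. We have $N=o(t_1^2/m)$. The number $n_d$ of observations in a block of level $d$, and the number of its leaves, are of order $m^{1+\nu}$.

Let $\tP$ be the law of the errors in this block, conditioned on $|\varepsilon_i-E\varepsilon_i|\leq t_0$ for all $i$. The conditioning event has probability tending to one, because $n_d\,t_0^{-\alpha+o(1)}\to0$. Each block of level $j\leq d$ has between $m$ and $m^\alpha$ observations and satisfies $ht_0\leq m^{-\eta_0}$. So Proposition \ref{prop:var} applies to it with $t=t_0$ and $\eta=\eta_0/\alpha$. The value $S_j$ of the block is a normalized difference of two i.i.d.~variables, and is therefore symmetric under both $\prob$ and $\tP$. Consequently,
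\begin{equation}\label{eq:noise}
\tE S_j^2\leq C,\qquad 0\leq j\leq d .
\end{equation}
In particular, $S_d=O_{\prob}(1)$.

\smallskip
{\sl Step 3: the effect of one outlier.} Fix a leaf $i$ of a block of level $j\leq d$. Let $S_j(y)$ be the value of the block when $\varepsilon_i$ is replaced by $y\in\R$. We claim that
\begin{equation}\label{eq:outlier}
|S_j(y)|\geq c_j\,|y|/\sqrt m-Z_j,\qquad \tE Z_j^2\leq CN,
\end{equation}
where $c_j>0$ is a constant and $Z_j\geq0$ is a function of the other errors only.

For $j=0$, the sample expectile of the $m$ numbers $y,0,\ldots,0$ has modulus at least $a|y|/m$. By (\ref{eq:secant}), the other errors change the value of the block by at most $C$ times their Euclidean norm. This gives (\ref{eq:outlier}).

To pass from $j$ to $j+1$, apply (\ref{eq:onelevel}) to both half-blocks. The half-block that contains the leaf has a value of modulus at least $|2\tau-1|\,\omega|S_j(y)|/2-CZ$. The other one has a value of modulus at most $CZ$. Here $Z$ is the Euclidean norm of the vector formed by the $2N$ errors at the new observations and the values of the other $2b-1$ sub-blocks. By (\ref{eq:noise}), $\tE Z^2\leq C(N+b)\leq CN$, and the claim follows.

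Put $x_1=c_dt_1/(2\sqrt m)$. Since $N=o(t_1^2/m)$, we have $\tP(Z_d\leq x_1)\to1$, uniformly in the leaf. For each leaf $i$, consider the event that $|\varepsilon_i|>t_1$, that all other errors lie within $t_0$ of their mean, and that $Z_d\leq x_1$. These events are disjoint, each has probability at least $\prob(|\varepsilon_1|>t_1)/2$, and each implies $|S_d|>x_1$. Hence
\begin{equation}\label{eq:tail}
\prob(|S_d|>x_1)\geq m^{1+\nu}\,t_1^{-\alpha+o(1)} .
\end{equation}

\smallskip
{\sl Step 4: replication.} Let $U(x)=E\min(S_d^2,x^2)$. This function is continuous and nondecreasing, and $U(x)/x^2$ is nonincreasing and at most one. By (\ref{eq:tail}), for some $\delta_0>0$ and all large $m$,
\[
U(x_1)\geq x_1^2\prob(|S_d|>x_1)\geq m^{\nu-(1+\chi)(\alpha-2)+o(1)}\geq m^{2\delta_0}.
\]
Choose $x_0<x_1$ with $U(x_0)=m^{\delta_0}$, so that $x_0\geq m^{\delta_0/2}$. It takes $O(\log m)$ doublings to get from $x_0$ beyond $x_1$, and meanwhile $U$ grows by a factor of at least $m^{\delta_0}$. So there is an $x\in[x_0,x_1)$ with $U(2x)\geq(1+3c)\,U(x)$, where $c>0$ is a constant. Since $U(2x)-U(x)\leq3x^2\prob(|S_d|>x)$, the integer $J=\lceil x^2/U(x)\rceil$ satisfies
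\begin{equation}\label{eq:J}
1\leq J\,U(x)/x^2\leq2,\qquad J\prob(|S_d|>x)\geq c .
\end{equation}
Moreover, $J\to\infty$, because $x\to\infty$ and $S_d=O_{\prob}(1)$.

The final design is the direct sum of $J$ blocks of level $d$, and $v=J^{-1/2}(v_d,\ldots,v_d)$. This design is balanced, and exchanging the two halves of every block shows that $v$ is antisymmetric. By (\ref{eq:J}), $J\leq2/\prob(|S_d|>x_1)$. Thus (\ref{eq:tail}) gives $n=Jn_d\leq t_1^{\alpha+o(1)}\leq m^{1/\gamma}$ for large $m$, and so $h\le1/m\leq n^{-\gamma}$. We have $T=J^{-1/2}\Sigma$, where $\Sigma$ is the sum of $J$ independent copies of the symmetric variable $S_d$.

For independent symmetric summands, L\'evy's inequality \citep[Proposition 2.3]{ledoux} bounds the probability that some summand exceeds $x$ in modulus by $2\prob(|\Sigma|>x)$. Hence $\prob(|\Sigma|>x)\geq(1-e^{-c})/2$ by (\ref{eq:J}). Since $x^2/J\geq U(x)/2\geq n^{\gamma\delta_0}/2$, this proves (i).

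For (ii), suppose that $(\Sigma-c_n)/\sigma_n$ converges to $N(0,1)$ along a subsequence, for constants $c_n$ and $\sigma_n>0$. By symmetry we may take $c_n=0$. The summands are i.i.d.~and symmetric and $J\to\infty$, so after division by $\sigma_n$ they form a null array. The Feller--L\'evy criterion for Gaussian convergence \citep[Theorem 5.15]{kallenberg} then gives, for every $\epsilon>0$,
\[
J\prob(|S_d|>\epsilon\sigma_n)\to0,\qquad J\,U(\epsilon\sigma_n)/\sigma_n^2\to1 .
\]
The first relation and (\ref{eq:J}) force $x/\sigma_n\to0$. But then, eventually,
\[
\frac{J\,U(\sigma_n/2)}{\sigma_n^2}\leq\frac14\,\frac{J\,U(x)}{x^2}\leq\frac12,
\]
which contradicts the second relation.
\end{proof}

\end{document}
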